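# The Price of an Extra Instance Space in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *cross-space* active learning, the objects have $T$ representations, such as those generated by a graph convolutional network (GCN), and the learner competes with the best hypothesis in any of them. Existing bounds charge the cost of learning once per space. We show that it suffices to *audit* each space, a testing task whose cost is the value of a linear program. For every hypothesis class and every noise level, this value is the label cost of an extra space, up to logarithmic factors and constant-factor changes in noise and accuracy. We also determine the minimax label complexity, up to logarithmic factors, in terms of $T$, VC dimension, disagreement coefficient, noise, and accuracy. At low noise, $T$ is added to the VC dimension instead of multiplying it.

## 1. Introduction

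In passive learning, choosing among $T$ models adds only about $\log T$ to the VC dimension. In active learning the choice can be far more expensive, because different models ask for different labels.

Tao, Wu, and Deng (2022) formalized this as *cross-space active learning* (CSAL). A GCN places $n$ vertices in $T$ instance spaces. An algorithm must name a space and a hypothesis with error at most $\nu^*+\epsilon$, where $\nu^*$ is the least error over all spaces. Let $\lambda$ be the VC dimension, $\theta$ the disagreement coefficient of the best space, and $\kappa:=1+\nu^*/\epsilon$. By dividing the label budget among the spaces, they obtained the label complexity

$$\tilde O(T\cdot\lambda\theta\kappa^2). \tag{1}$$

Thus, for polylogarithmic $T$, one does about as well as their benchmark $\lambda\theta\kappa^2$ for a learner who knows the best space. This leaves open how much an extra space really costs. We give two answers.

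- *For every class.* We define the *audit number* $\tau$ of a hypothesis class. It measures the cost of checking a guess of the labels, as opposed to finding them. One algorithm achieves the label complexity
$$\tilde O(T\tau+\lambda\kappa\tau+\lambda\kappa^2), \tag{2}$$
where $\tau$ refers to the best space only (Theorem 5.3). Conversely, $T$ copies of *any* class can be placed in a GCN so that $(T-1)\tau/4$ labels are necessary (Theorem 6.2). For $T\ge\lambda\kappa$, the cost per space is therefore the audit number.

- *In the parameters of (1).* Up to logarithmic factors, the minimax label complexity is
$$\Psi:=\underbrace{\lambda\kappa^2}_{\Psi_1}+\underbrace{\lambda\min\{\theta\kappa\min\{T,\kappa\},\,1/\epsilon\}}_{\Psi_2}+\underbrace{\min\{T\theta\kappa,\,1/\epsilon\}}_{\Psi_3} \tag{3}$$
(Theorems 5.7 and 6.5).

For constant $\kappa$ and $T\theta\le1/\epsilon$, (3) has order $\theta(\lambda+T)$, whereas (1) has order $\theta\lambda T$. The benchmark $\lambda\theta\kappa^2$ is attained for all $T\le\lambda\kappa$. For $d$-dimensional halfspaces with log-concave features, (2) gives $\tilde O(d\kappa^2+T\kappa)$ (Section 7).

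The idea is that a mistake of the current predictor is useful to every space, whichever space found it. The spaces therefore only propose where to look for mistakes, and a single learner absorbs the findings. A space that finds nothing is never consulted again.

Three qualifications apply. Our results concern labels, not running time. The two bounds in the first answer evaluate $\tau$ at arguments that differ by constant factors. They also hold the *numbers* of tolerated mistakes fixed as $T$ grows, which is unavoidable because passive learning has logarithmic dependence on $T$ at fixed $\epsilon$.

## 2. Cross-Space Active Learning and Audits

**Problem.** We use the formulation of Tao et al. (2022), which is based on simple graph convolution (Wu et al., 2019). A graph on $V=[n]$ with self-loops has normalized adjacency matrix $\mathbf S$. Given an $n\times d$ matrix $\mathbf X$, space $t\in[T]$ consists of the rows of $\mathbf X^{(t)}:=\mathbf S^{t-1}\mathbf X$. A class $\mathbb H$ of functions $\mathbb R^d\to\{-1,1\}$ has VC dimension at most $\lambda$, where $\lambda\ge1$. The labels $Y\in\{-1,1\}^n$ are arbitrary and are revealed one at a time on request.

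A *budget algorithm* receives $L$ and $\delta$, requests at most $L$ labels, and returns a pair in $[T]\times\mathbb H$. It has label complexity $\Lambda$ if every $L\ge\Lambda$ yields error at most $\nu^*+\epsilon$ with probability at least $1-\delta$. It is told neither $\epsilon$ nor $\nu^*$. We assume $1/(2n)\le\epsilon<1/2$, since smaller values ask for the same output as $1/(2n)$. The notation $\tilde O$ hides a factor $\mathrm{polylog}(nT/(\delta\epsilon))$.

**Labelings.** Let $H_t\subseteq\{-1,1\}^n$ be the set of labelings that $\mathbb H$ induces in space $t$, and let $H_{\rm all}:=\bigcup_tH_t$. By Sauer's lemma, $\log|H_{\rm all}|=\tilde O(\lambda)$. Our algorithms use only the sets $H_t$, so they apply to any $T$ classes of VC dimension at most $\lambda$.

For labelings $f,g$, let $D(f,g)$ be the set of vertices where they differ. Write

$$\mathrm{err}(f):=|D(f,Y)|,\qquad \mathrm{dist}(f,H):=\min_{h\in H}|D(h,f)|,\qquad \nu_t:=\mathrm{dist}(Y,H_t)/n.$$

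Thus $\nu^*=\min_t\nu_t$, attained at some $t^*$. The labeling $f\oplus A$ is $f$ flipped on $A\subseteq V$. For $w:V\to[0,\infty)$, put $w(A):=\sum_{i\in A}w(i)$.

**Definition 2.1.** Fix a set $H$ of labelings and reals $b,k\ge0$. A set $A$ is a *threat* to a labeling $f$ if some $h\in H$ satisfies

$$A\subseteq D(h,f),\qquad |D(h,f)|-|A|\le b,\qquad |D(h,f)|-2|A|<\mathrm{dist}(f,H)-k.$$

An *audit* of $f$ is a weight function $w$ with $w(A)\ge1$ for every threat $A$. The *audit number* is

$$\tau(H;b,k):=\max_f\ \min\{w(V): w\text{ is an audit of }f\}.$$

Think of $f$ as a guess of $Y$. If the guess is right, the best member of $H$ makes $\mathrm{dist}(f,H)$ more mistakes than $f$. If instead $Y=f\oplus A$, then $h$ makes $|D(h,f)|-2|A|$ more mistakes than $f$. So a threat is a way for the guess to underrate $H$ by more than $k$, while $H$ makes at most $b$ mistakes.

Every threat has more than $k/2$ elements, so $\tau\le n$. Also, $\tau$ is non-decreasing in $b$ and non-increasing in $k$. The following bound has no factor of $\lambda$. Throughout, $\ell:=\lceil\log_2n\rceil+7$.

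**Proposition 2.2.** *Let $b\ge k\ge1/64$ and $\varphi\ge1$. Suppose that for every $h_0\in H$ and $r>b$ there is a set $R$, with $|R|\le\varphi r$, such that $|D(h,h_0)\setminus R|\le k/4$ for all $h\in H$ within distance $r$ of $h_0$. Then $\tau(H;b,k)\le24\varphi(b/k+\ell)$.*

*Proof.* See Appendix A. □

## 3. Review of Active Learning

**Disagreement Coefficients.** For $h\in H_t$, let $\Delta_t(h,r)$ be the union of $D(h',h)$ over all $h'\in H_t$ within distance $rn$ of $h$. Define

$$\theta_t^h(r):=\max\Big\{1,\ \sup_{r'>r}\frac{|\Delta_t(h,r')|}{r'n}\Big\}.$$

Write $\theta_t(r)$ when $h$ is a best member of $H_t$. The product $r\,\theta_t(r)$ is non-decreasing in $r$. Proposition 2.2 always applies to $H_t$ with $\varphi=\max_h\theta_t^h(b/n)$.

**Sampling.** To *sample $w$ at rate $\rho$* is to draw $m:=\lceil\rho\,w(V)\rceil$ independent vertices with probabilities proportional to $w$ and request their labels. The estimate $\hat w(A)$ is $w(V)/m$ times the number of draws in $A$, or $0$ if $m=0$. Sampling a set means sampling its indicator function. Bernstein's inequality gives the following.

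**Lemma 3.1.** *For any fixed $A\subseteq V$, $x>0$, and $\gamma\in(0,1]$, with probability at least $1-2e^{-x}$,*

$$|\hat w(A)-w(A)|\le\sqrt{2w(A)x/\rho}+x/\rho\le\gamma\,w(A)+2x/(\gamma\rho).$$

**Unknown Parameters.** A budget algorithm can try polylogarithmically many parameter settings, give each an equal share of half its budget, and compare the outputs by a standard tournament.

**Lemma 3.2.** *Suppose that one of $K$ given labelings makes at most $b+k/2$ mistakes. A budget of $\tilde O(K^2(1+b/k)^2\log(2K))$ suffices to select one making at most $b+k$ mistakes with probability $1-\delta$, without knowing $b$ or $k$.*

*Proof.* See Appendix B. □

## 4. Related Work

**Model Selection.** Dividing a budget among active learners goes back to Balcan et al. (2010). Hanneke (2011) treated nested classes. Tao et al. (2022) proved (1) and separated budget algorithms from those that must verify their answer. Kuboyama (2026) studied label certificates for model choice in selective prediction. Additive rates also occur in collaborative learning (Blum et al., 2017), which has one class and many distributions.

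**Agnostic Active Learning.** The single-class bound $\tilde O(\lambda\theta\kappa^2)$ has been refined by Zhang and Chaudhuri (2014) and Katz-Samuels et al. (2021). Hanneke (2025) removed $\theta$ from the leading term. He obtained $\tilde O(\lambda\kappa^2+\lambda\min\{\mathfrak s,1/\epsilon\})$, where $\mathfrak s$ is the star number, together with distribution-dependent variants. We claim no advance on those rates for $T=1$. For $\epsilon$ at least a constant multiple of the noise, Price and Zhou (2023) came within a factor of about $\log|H|$ of the optimal cost, also with constant-factor slack in the parameters.

Any of these methods can be run in each space, or on $H_{\rm all}$. In the worst case both choices give bounds containing the product $T\lambda$, because the complexity measures of a union can grow linearly in $T$.

**Techniques.** The audit number is a fractional, noise-tolerant relative of the extended teaching dimension (Hegedűs, 1995; Hellerstein et al., 1996; Hanneke, 2007) and of randomized certificate complexity (Aaronson, 2008). Using certificates to find counterexamples to a majority vote comes from the first of these lines. We use weighted majority (Littlestone & Warmuth, 1994). Spreading requests to resist noise, and the pairwise elimination in Lemma 5.5, follow Price and Zhou (2023). Lemma 5.2 builds on Hanneke's (2025) idea of isolating a small region of high variance.

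## 5. Algorithms

**Notations.** Given a *baseline* labeling $g$, let $N:=D(g,Y)$ and $\mu(A):=|N\cap A|$. One label request tests membership in $N$. For every $h$,

$$\mathrm{err}(h)-\mathrm{err}(g)=|D(h,g)|-2\mu(D(h,g)). \tag{4}$$

Each randomized step below is invoked at most $\mathrm{poly}(n,T,\log(1/\delta))$ times. We run it with a correspondingly small failure probability, which affects only the hidden logarithms, and argue on the event that no step fails.

### 5.1. Locating and Counting Mistakes

In both lemmas, $\mathcal F$ is a nonempty family of subsets of a set $W$, and the accuracy $a$ is at least $1/\mathrm{poly}(n)$. Both are proved in Appendix C.

**Lemma 5.1 (Cover).** *With $\tilde O\big((1+|W|/a)\log(2|\mathcal F|)\big)$ labels, one can find, with probability $1-\delta$, at most $5\mu(W)/a$ members of $\mathcal F$ whose union $U$ satisfies $\mu(F\setminus U)\le a$ for all $F\in\mathcal F$.*

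**Lemma 5.2 (Count).** *Suppose that all members of $\mathcal F$ have size at most $r$, where $a\le r\le\mathrm{poly}(n)$. With probability $1-\delta$, one can estimate $\mu(F)$ within $a$ for all $F\in\mathcal F$ at a label cost of*

$$\tilde O\Big(\Big(1+\frac{|W|}{a}+\frac{r\,\mu(W)}{a^2}\Big)\log(2|\mathcal F|)\Big).$$

### 5.2. One Audit per Space

**Theorem 5.3.** *There is a budget algorithm with the following guarantee for every $t\in[T]$ and $\epsilon$. Let*

$$\kappa:=1+\nu_t/\epsilon,\qquad \tau:=1+\tau\big(H_t;\,4000(\nu_t+\epsilon)n,\ \epsilon n/16\big).$$

*A budget of $\tilde O(T\tau+\lambda\kappa\tau+\lambda\kappa^2)$ suffices for error at most $\nu_t+\epsilon$ with probability $1-\delta$.*

The remainder of this subsection proves the theorem. For now, the algorithm is given parameters $b\ge k\ge1/4$ and $\tau\ge1$. Call space $t$ *admissible* if $\tau(H_t;2000b,k/4)\le\tau$. This can be decided without labels. We assume that some admissible space $t^\circ$ contains a labeling $h^\circ$ with $\mathrm{err}(h^\circ)\le b$.

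For admissible $t$, a labeling $f$, and $u>0$, take a lightest audit of $f$ for $(H_t;2000b,k/4)$ and truncate its values at $1/u$. Call the result $w_{t,f,u}$. Its total weight is at most $\tau$.

**Lemma 5.4.** *Let $h\in H_t$ and $A\subseteq D(h,f)$. If*

$$|D(h,f)|-|A|\le2000b-u\quad\text{and}\quad |D(h,f)|-2|A|<\mathrm{dist}(f,H_t)-k/4-2u,$$

*then $w_{t,f,u}(A)\ge1$.*

*Proof.* Let $A_0$ consist of the truncated vertices of $A$. If $|A_0|\ge u$, they alone have weight at least $1$. Otherwise $A\setminus A_0$ is a threat on which the audit is unchanged. □

**Stage 1: A Coarse Baseline.** Give every labeling in $H_{\rm all}$ one vote. The votes are shared by all spaces and are never reset.

> **Coarse**
> 1. **for** each admissible $t$ **do**
> 2. &emsp; $f\leftarrow$ the weighted majority labeling; $w\leftarrow w_{t,f,20b}$
> 3. &emsp; sample $w$ to estimate $z:=w(D(f,Y))$ within $(z+1)/10$
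> 4. &emsp; **if** the estimate is at least $3/4$ **then** take the first drawn vertex on which $f$ errs, halve the votes of all labelings that err there, and go to Line 2
> 5. &emsp; record a member of $H_t$ nearest to $f$
> 6. **while** two recorded labelings differ on more than $249b$ vertices **do** draw $\tilde O(1)$ of those vertices, and delete one of the two that errs on at least half of the draws
> 7. **return** any remaining labeling $g$

**Lemma 5.5.** *Coarse uses $\tilde O((T+\lambda)\tau)$ labels, and $\mathrm{err}(g)\le400b$.*

*Proof.* By Lemma 3.1, Line 3 costs $\tilde O(\tau)$ labels. An accurate estimate triggers an update only if $z\ge1/2$, and always does so if $z\ge19/20$.

We first bound the number of updates. For every $t$, the mistakes of $h^\circ$ have $w$-weight at most $b/(20b)=1/20$. Conditioned on which draws are mistakes of $f$, the vertex taken at Line 4 is distributed proportionally to $w$ on $D(f,Y)$. Let $Z_j$ indicate that the $j$-th update exists, has $z\ge1/2$, and penalizes $h^\circ$. Then $\mathbb E[Z_j\mid Z_1,\dots,Z_{j-1}]\le1/10$.

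Let $\delta'$ be the failure probability of a step, and $M:=\lceil5\log_2|H_{\rm all}|+50\ln(1/\delta')\rceil$. By the Azuma–Hoeffding inequality, $\sum_{j\le M}Z_j\le M/5$ except with probability $\delta'$. Each update removes at least a quarter of the total vote. So $M$ updates would imply $2^{-M/5}\le|H_{\rm all}|(3/4)^M$, which is false. Hence Line 3 runs fewer than $T+M$ times.

Now consider space $t^\circ$. If $|D(h^\circ,f)|>41b$, Lemma 5.4 with $A=D(h^\circ,f)$ gives $z\ge1-1/20$, and an update follows. At Line 5 we therefore have $|D(h^\circ,f)|\le41b$, and the recorded labeling makes at most $83b$ mistakes.

In any comparison at Line 6, this labeling errs on less than a third of the disputed vertices. It survives by Hoeffding's inequality. There are fewer than $T$ comparisons, and $\mathrm{err}(g)\le83b+249b$. □

**Stage 2: Auditing against a Proxy.** Fix the baseline $g$ from Stage 1 and set $r:=400b$, so that $|N|\le r$. Let $\mathcal V$ consist of the members of $H_{\rm all}$ within distance $4r$ of $g$.

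The set $N$ may be pure noise, so we cannot hope to learn it. Instead we grow a region $U$ and maintain a *proxy* for the noise inside it. This is a set $P\subseteq U$ with $|P|\le r$ and

$$\big|\,|P\cap D(h,g)|-\mu(D(h,g)\cap U)\,\big|\le k/8\qquad\text{for all }h\in\mathcal V. \tag{5}$$

We audit the guess $f=g\oplus P$, but only outside $U$.

For $0\le j<\ell$, put $r_j:=2^jk/8$. The *$j$-th level* of an audit $w=w_{t,f,k/8}$ is

$$Q_j:=\{i\notin U:\ 1/(2r_j)<w(i)\le1/r_j\}.$$

Clearly $|Q_j|\le2\tau r_j$. To *test* $Q_j$, estimate $\mu(Q_j)$ within $\mu(Q_j)/4+r_j/(16\ell)$. By Lemma 3.1 this requires rate $\tilde O(1/r_j)$, and hence $\tilde O(\tau)$ labels. The level is *dirty* if the estimate is at least $r_j/(4\ell)$, and *clean* otherwise. Consequently,

$$\text{dirty}\ \Rightarrow\ \mu(Q_j)\ge\frac{r_j}{8\ell},\qquad\qquad\text{clean}\ \Rightarrow\ \mu(Q_j)<\frac{r_j}{2\ell}. \tag{6}$$

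> **Fine**
> 1. $U\leftarrow\emptyset$; $P\leftarrow\emptyset$
> 2. **for** each admissible $t$ **do**
> 3. &emsp; $f\leftarrow g\oplus P$; **if** $\mathrm{dist}(f,H_t)>3r$ **then** skip to the next $t$
> 4. &emsp; test all levels of $w_{t,f,k/8}$
> 5. &emsp; **if** some level is dirty **then** add it to $U$, recompute $P$, and go to Line 3
> 6. &emsp; record a member $h_t$ of $H_t$ nearest to $f$, with score $s_t:=\mathrm{dist}(f,H_t)-|P|$
> 7. **return** the recorded labeling of lowest score

**Lemma 5.6.** *Fine can be implemented with $\tilde O(T\tau+\lambda\tau b/k+\lambda b^2/k^2)$ labels. Its output makes at most $\mathrm{err}(h^\circ)+k$ mistakes.*

*Proof.* *Accuracy.* We have $|D(h,f)|-|P|=|D(h,g)|-2|P\cap D(h,g)|$. Together with (4) and (5), this shows that at all times and for all $h\in\mathcal V$,

$$\Big|\mathrm{err}(h)-\mathrm{err}(g)-\big(|D(h,f)|-|P|-2\mu(D(h,g)\setminus U)\big)\Big|\le k/4. \tag{7}$$

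Every recorded $h_t$ lies in $\mathcal V$, so

$$\mathrm{err}(h_t)-\mathrm{err}(g)\le s_t+k/4. \tag{8}$$

The labeling $h^\circ$ lies in $\mathcal V$ and always has $|D(h^\circ,f)|\le3r$. So space $t^\circ$ is not skipped. When it reaches Line 6, all levels of its audit $w$ are clean. Vertices outside $U$ that belong to no level have weight at most $8/(2^\ell k)\le1/(2n)$. By (6),

$$w(N\setminus U)\le\frac12+\sum_{j<\ell}\frac{\mu(Q_j)}{r_j}<1.$$

Let $A:=(N\cap D(h^\circ,g))\setminus U$. Since $f=g$ outside $U$, we have $A\subseteq D(h^\circ,f)$. Also $w(A)<1$, and the first condition of Lemma 5.4 holds. So the second must fail:

$$|D(h^\circ,f)|-2|A|\ge\mathrm{dist}(f,H_{t^\circ})-k/2.$$

Now (7) gives $\mathrm{err}(h^\circ)-\mathrm{err}(g)\ge s_{t^\circ}-3k/4$. With (8), this proves the accuracy claim.

*Cost of the tests.* The added levels are disjoint. By (6), each satisfies $\mu(Q_j)\ge k/(64\ell)$ and $|Q_j|\le16\ell\tau\,\mu(Q_j)$. Since $|N|\le r$, there are $\tilde O(b/k)$ additions, and $|U|\le16\ell\tau r$. The tests thus cost $\tilde O((T+b/k)\tau)$ labels.

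*Cost of the proxies.* Recounting all of $U$ after each addition would lose a factor $b/k$. We use the logarithmic method of Bentley and Saxe (1980) instead. After the $m$-th addition, let $2^v$ be the largest power of two dividing $m$, and form a *group* $\Gamma$ from the last $2^v$ added levels. Apply Lemma 5.2 to $\{D(h,g)\cap\Gamma:h\in\mathcal V\}$ with accuracy $k/(16\ell)$.

The binary expansion of $m\le n$ partitions $U$ into at most $\ell$ groups already counted. We therefore know every $\mu(D(h,g)\cap U)$ within $k/16$. Choose any $P\subseteq U$ of size at most $r$ whose counts $|P\cap D(h,g)|$ are within $k/16$ of these estimates. The set $N\cap U$ qualifies, and every choice satisfies (5).

Each vertex belongs to at most $\ell$ groups over the whole run. Summing the bound of Lemma 5.2 over the groups gives

$$\tilde O\big(\lambda(b/k+|U|/k+r|N|/k^2)\big)=\tilde O(\lambda\tau b/k+\lambda b^2/k^2).\qquad\square$$

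*Proof of Theorem 5.3.* Run the two stages for all triples $(b',k',\tau')$ of powers of two in $[1/4,4n]$ with $b'\ge k'$ and $\tau'\ge1$. Abandon any run that exhausts its share of the budget or cannot proceed. One triple has

$$b'\in[(\nu_t+\epsilon)n,\,2(\nu_t+\epsilon)n),\qquad k'\in(\epsilon n/4,\,\epsilon n/2],\qquad \tau'\in[\tau,2\tau).$$

For this triple, space $t$ is admissible by monotonicity, and $b'/k'\le8\kappa$. By Lemmas 5.5 and 5.6, the run finishes within its share and has error at most $\nu_t+\epsilon/2$. Lemma 3.2 completes the proof. □

### 5.3. A Minimax Algorithm

In Fine, a single space can cause many additions. With disagreement coefficients we can add its entire disagreement region at once, so it causes at most one.

**Theorem 5.7.** *There is a budget algorithm with label complexity $\tilde O(\Psi)$, where $\Psi$ is given by (3) with $\theta=\theta_{t^*}(\nu^*+\epsilon)$ and $\kappa=1+\nu^*/\epsilon$.*

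*Proof.* The following routine has parameters $k'$ and $\Theta$. It keeps sets of *survivors* $\mathcal V_t$, initially equal to $H_t$. It runs phases with $a=n/24,n/48,\dots$ and returns any survivor after the first phase with $12a\le k'$.

> **Phase**$(a)$
> 1. $g\leftarrow$ any survivor; $R_t\leftarrow\bigcup_{h\in\mathcal V_t}D(h,g)$ for each $t$
> 2. discard every space with $|R_t|>\Theta a$
> 3. apply Lemma 5.1 to the remaining sets $R_t$, inside their union and with accuracy $a$, obtaining $U$
> 4. by Lemma 5.2, get an estimate $\tilde\mu_h$ of $\mu(D(h,g)\cap U)$ within $a$ for every survivor $h$
> 5. keep the survivors whose score $|D(h,g)|-2\tilde\mu_h$ is within $6a$ of the lowest

Try all powers of two in $[1/4,192n]$ for both parameters, and apply Lemma 3.2. Put $k:=\epsilon n$. We analyze the run in which $k'\in(k/4,k/2]$ and $\Theta$ is the least power of two that is at least $\min\{480\theta\kappa,96n\}$. All its phases have $a>k'/24$.

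Let $h^*$ be the best labeling in $H_{t^*}$, and $r:=\nu^*n+24a\le96\kappa a$. We claim that at the start of each phase, $h^*$ survives in $\mathcal V_{t^*}$ and all survivors make at most $r$ mistakes. This is trivial initially.

Assume the claim for one phase. Survivors are then within $2r$ of each other, so

$$|R_{t^*}|\le\theta(2r+k)+2r\le480\theta\kappa a.$$

Also $|R_{t^*}|\le n\le96na$, so space $t^*$ is kept. For each remaining $h$ we have $\mu(D(h,g)\setminus U)\le a$. By (4), its score minus $(\mathrm{err}(h)-\mathrm{err}(g))$ lies in $[-2a,4a]$. Hence Line 5 keeps $h^*$, and keeps only labelings with at most $\nu^*n+12a$ mistakes. This proves the claim, and the output has error at most $\nu^*+\epsilon/2$.

Line 3 involves at most $T$ sets and costs $\tilde O(\min\{T\Theta,1/\epsilon\})=\tilde O(\Psi_3)$. It selects at most $\min\{T,480\kappa\}$ of them. So Line 4 costs $\tilde O(\lambda(|U|/a+\kappa^2))=\tilde O(\Psi_2+\Psi_1)$. There are $O(\ell)$ phases. □

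## 6. Hardness of Choosing a Space

A *copy* of $H\subseteq\{-1,1\}^m$ in $V$ is obtained by identifying $[m]$ with a subset of $V$ and giving fixed labels, the *padding*, to the other vertices.

**Proposition 6.1.** *For $n\ge4$, any $T$ copies of $H$ in $V$ are the sets $H_1,\dots,H_T$ of a GCN input with $d=1$ in which $\mathbb H$ has the VC dimension of $H$.*

*Proof.* Take the $n$-cycle with self-loops and $\mathbf X_i:=\cos(\phi+2\pi i/n)$. Then $\mathbf X^{(t)}=\beta^{t-1}\mathbf X$, where $\beta=(1+2\cos(2\pi/n))/3\in(0,1)$. The $nT$ feature values are projections of distinct points of the plane, so they are distinct for a suitable $\phi$.

For $h\in H$, let $\hat h$ send $\mathbf X_i^{(t)}$ to the label that the $t$-th copy of $h$ gives vertex $i$, and all other reals to $-1$. In $\mathbb H:=\{\hat h:h\in H\}$, every real either has a constant label or duplicates a coordinate of $H$. □

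### 6.1. Every Space Must Be Audited

**Theorem 6.2.** *Let $H\subseteq\{-1,1\}^m$ be any nonempty class, with $m,T\ge2$ and $b,k\ge0$. There is a GCN input on $n=Tm$ vertices, whose spaces are copies of $H$, with the following property. Suppose that an algorithm makes at most $\nu^*n+k$ mistakes with probability at least $3/4$ for every $Y$ with $\nu^*n\le b$. Then its budget satisfies*

$$L\ge(T-1)\,\tau(H;b,k)/4.$$

*Proof.* Let $f$ attain the maximum in Definition 2.1. Divide $V$ into $T$ blocks of size $m$. Space $t$ uses $H$ on block $t$ and is padded with $f$ on every other block.

Run the algorithm on the labeling $Y^0$ that equals $f$ on all blocks. At least $T-1$ spaces are each named with probability at most $1/2$. For one of them, say $t$, the expected number of requests in block $t$ is at most $L/(T-1)$. Let $w(i)$ be the probability that vertex $i$ of this block is requested.

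Take any threat $A$ with witness $h$, and flip $A$ in block $t$ of $Y^0$. The copy of $h$ in space $t$ now makes $|D(h,f)|-|A|\le b$ mistakes. Every labeling in another space makes at least

$$\mathrm{dist}(f,H)+|A|>|D(h,f)|-|A|+k$$

mistakes. So the algorithm must now name $t$ with probability at least $3/4$. The two runs coincide until a vertex of $A$ is requested, which forces $w(A)\ge1/4$. Thus $4w$ is an audit of $f$, of weight at most $4L/(T-1)$. □

To compare this with Theorem 5.3, we need to know that padding has little effect.

**Proposition 6.3.** *Let $k\ge1/2$ and $\kappa:=1+b/k$.*

1. *Every copy $H'$ of $H$ has $\tau(H';b,k)\le\tau(H;b,k/2)+4\kappa$. This holds for all $k>0$.*
2. *If some labeling is at distance at least $b$ from $H$, then $1+\tau(H;b,k)=\Omega(\kappa)$.*

*Proof.* See Appendix A. □

Let $\Lambda_T(H;b,k)$ be the least budget that meets the guarantee of Theorem 6.2 on all inputs with $Tm$ vertices whose spaces are copies of $H$. Theorem 5.3, Theorem 6.2, and Proposition 6.3(1) give our main conclusion.

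**Corollary 6.4.** *Let $H$ have VC dimension at most $\lambda$, let $1/2\le k<m$, and put $\kappa:=1+b/k$. For every $T\ge\max\{2,\lambda\kappa\}$,*

$$\frac{\tau(H;b,k)}{8}\ \le\ \frac{\Lambda_T(H;b,k)}{T}\ \le\ \tilde O\Big(\tau\big(H;4000(b+k),k/32\big)+\kappa\Big).$$

By Proposition 6.3(2), the term $\kappa$ can be replaced by $1$ unless every labeling is within distance $b$ of $H$.

### 6.2. Tightness of Theorem 5.7

**Theorem 6.5.** *Let $\lambda,T\ge1$ be integers, $\theta\ge1000$, $\epsilon\le1/1000$, $\nu\in[0,1]$, $\kappa:=1+\nu/\epsilon$, and $n\ge\lambda/\epsilon^3$. Suppose that an algorithm achieves error $\nu^*+\epsilon$ with probability $7/8$ on all $n$-vertex GCN inputs with VC dimension at most $\lambda$, $\nu^*\le\nu$, and $\max_t\theta_t(\nu+\epsilon)\le\theta$. Then its budget is $L=\Omega(\Psi/\log n)$, even if it may output an arbitrary labeling.*

This matches Theorem 5.7, because $\Psi$ is non-decreasing in $\kappa$ and in $\theta\kappa$, and $r\,\theta_t(r)$ is non-decreasing in $r$.

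*Proof.* Put $k:=\epsilon n\ge\lambda/\epsilon^2$ and $K:=\min\{\theta\kappa,1/\epsilon\}\ge1000$. We give one construction for each term of (3). In each, the spaces are copies of one class on at most $\theta\kappa k$ vertices, padded with $-1$. This ensures $\theta_t(\nu+\epsilon)\le\theta$, and Proposition 6.1 supplies the GCN. We may assume that no label is requested twice.

**The Term $\Psi_3$.** This is the familiar search argument (cf. Dasgupta, 2005). Form $\lfloor1/(2\epsilon)\rfloor$ disjoint groups of $\lfloor k\rfloor+1$ vertices. Each space has $\lfloor K/2\rfloor$ labelings, each positive on exactly one group. Together the spaces can cover $z\ge\Psi_3/4\ge250$ groups.

Let $Y$ be a uniformly random one of these $z$ labelings, and fix the algorithm's coins. When all answers are $-1$, it touches at most $L$ groups, and its output is acceptable for at most one $Y$. Hence $(L+1)/z\ge7/8$. So $L=\Omega(\Psi_3)$, and in particular $L\ge1$.

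**The Term $\Psi_2$.** We hide a codeword among decoys made of noise. Pseudorandom classes are a classical source of hardness in testing (Goldreich et al., 1998).

Let $m:=\lfloor\lambda/(2\log_2n)\rfloor$. If $m=0$, then $\Psi_2\le2\Psi_3\log_2n$ and there is nothing to prove. Otherwise take a power of two $q\in(Kk/2,Kk]$ and a set $E\subseteq\mathbb F_q$ of size $\lceil4k\rceil$. Put $p:=|E|/q\le10/K\le0.01$.

Each polynomial $u$ of degree below $2m$ gives a *codeword*, which labels $x\in\mathbb F_q$ positive if and only if $u(x)\in E$. There are at most $2^\lambda$ codewords. For a random $u$, the labels are $2m$-wise independent, and each is positive with probability $p$.

Take

$$J:=\min\{T,\ 1+\lfloor(\kappa-1)/500\rfloor,\ \lfloor n/q\rfloor\}$$

disjoint blocks of size $q$. Space $t\le J$ uses the code on block $t$, and the other spaces repeat space $1$. Note that $JK=\Omega(\Psi_2/\lambda)$. Consider two distributions of $Y$, both negative outside the blocks.

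- $\mathcal D_0$: the block labels are independent, each positive with probability $p$.
- $\mathcal D_1$: the same, except that one uniformly chosen block carries a random codeword.

Suppose that $L+1\le Jm/(1000p)$. Then $L\le\lambda/\epsilon\le k$. Build a distinguisher as follows. Run the algorithm, then request the label of a uniformly random unrequested vertex that its output labels positive. Accept if such a vertex exists and its label is positive. Under $\mathcal D_0$, this accepts with probability at most $0.01$.

Under $\mathcal D_1$, the decoy blocks contain at most $\nu n/100$ positives in expectation. By the Markov and Chebyshev inequalities, with probability at least $0.98$ we have $\nu^*\le\nu$ and the codeword has more than $2k$ positives. A successful output then makes more than $k$ fewer mistakes than the all-negative labeling. So $\sum Y_i>k\ge L$ over the vertices it labels positive, and most of the unrequested ones among them are truly positive. The acceptance probability under $\mathcal D_1$ is thus at least $0.98\cdot\frac78\cdot\frac12>0.42$.

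We now contradict this. Call a block *light* in a transcript if it receives at most $m/(64p)$ requests and returns at most $m$ positives. Under $\mathcal D_0$, the expected number of blocks that are not light is at most $65p(L+1)/m\le0.065J$.

Suppose that a light block returns $j$ positives and $s$ negatives. A random codeword matches the positives with probability $p^j$. Conditioned on that, its other labels are $m$-wise independent. As in Even et al. (1998), truncate inclusion–exclusion at orders $m-1$ and $m$. The two partial sums enclose both $(1-p)^s$ and the conditional probability of matching the negatives. They differ by

$$\binom smp^m\le(e/64)^m\le0.05\,e^{-m/32}\le0.05\,(1-p)^s.$$

So planting the codeword in a light block preserves at least $95\%$ of the transcript's probability. Averaging over the planted block, the rejection probability under $\mathcal D_1$ is at least $0.95(0.99-0.065)>0.87$, a contradiction. Therefore $L+1>JKm/10^4=\Omega(\Psi_2/\log n)$.

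**The Term $\Psi_1$.** This is the argument of Kääriäinen (2006) and Beygelzimer et al. (2009), adapted to fixed labels. If $\kappa\le201$, then $\Psi_1=O(\Psi_2)$. Otherwise put $\gamma:=100\epsilon/\nu\le1/2$, and form $\lambda$ groups of $s:=\lfloor\nu n/\lambda\rfloor$ vertices. Every space contains all labelings that are constant on each group. Draw uniform signs $\sigma_1,\dots,\sigma_\lambda$, and give group $j$ independent labels of mean $\gamma\sigma_j$.

Suppose that $L\le\lambda/(200\gamma^2)$, so $L\le k$. Let $\Pi$ be the transcript, including the algorithm's coins. Each answer carries at most $\gamma^2$ nats about $\sigma$. By Pinsker's inequality and the independence of the signs,

$$\tfrac12\sum_j\mathbb E\big[\mathbb E[\sigma_j\mid\Pi]^2\big]\le\sum_jI(\sigma_j;\Pi)\le I(\sigma;\Pi)\le L\gamma^2.$$

So $|\mathbb E[\sigma_j\mid\Pi]|$ averages at most $0.1$. Let $Z$ be the set of group vertices on which the output differs from the group's sign. Then $\mathbb E|Z|\ge0.45\lambda s$, and $|Z|\ge\lambda s/10\ge\nu n/20$ with probability at least $0.35$.

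Given such $\sigma$ and $\Pi$, the output's excess mistakes over the labeling $\sigma$ have mean at least $\gamma|Z|-2L\ge3k$ and variance at most $n$. By Chebyshev's inequality, they exceed $k$ with probability at least $1/2$. The algorithm thus fails with probability above $1/8$. Hence $L=\Omega(\lambda\kappa^2)$. □

*Remark 6.6.* By Proposition 2.2, these inputs have audit number $\tilde O(\theta\kappa)$. Taking $T\ge\kappa$ and $\theta\kappa^2\le1/\epsilon$ shows that the terms $\lambda\kappa\tau$ and $\lambda\kappa^2$ in (2) are also necessary in the worst case.

## 7. Stochastic Learning on a GCN

Tao et al. (2022) also proposed a stochastic model. In its basic form, the pairs $(\mathbf X_i^{(t_0)},Y_i)$ are drawn independently from one distribution at a hidden depth $t_0\le T$. The input $\mathbf X$ is obtained by inverting the convolution. Theorem 5.3 suits this model because it needs only one well-behaved space.

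**Corollary 7.1.** *Let $\mathbb H$ be the class of homogeneous halfspaces in $\mathbb R^d$. Suppose that the hidden features are isotropic log-concave and that the best halfspace has population error $\nu$. Put $\kappa:=1+\nu/\epsilon$, and let $n\ge C(d+\log(1/\delta))/\epsilon^2$ for a large absolute constant $C$. Then a budget of $\tilde O(d\kappa^2+T\kappa)$ gives error at most $\nu+2\epsilon$ with probability $1-2\delta$.*

*Proof.* We use two known facts. For a unit vector $v$, the variable $v\cdot x$ has density at most $1$ and satisfies $\Pr[|v\cdot x|>s]\le e^{1-s}$ (Lovász & Vempala, 2007). Two halfspaces disagree with probability at least a constant times the angle between their normals (Balcan & Long, 2013).

By VC uniform convergence, with probability $1-\delta$ the empirical and true probabilities differ by at most $\epsilon/128$ for all error events of halfspaces and all Boolean combinations of four affine halfspaces. In particular, $\nu_{t_0}\le\nu+\epsilon$.

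Fix a unit vector $v_0$ and $r\ge\epsilon n$. If the halfspace of a unit vector $v$ differs from that of $v_0$ on at most $r$ vertices, then $\|v-v_0\|\le cr/n$ for an absolute constant $c$. Put $s:=1+\ln(128/\epsilon)$, and let $R$ consist of the vertices with $|v_0\cdot x|\le scr/n$. Then $|R|\le(2sc+1)r$.

A disagreement outside $R$ requires $|(v-v_0)\cdot x|>s\|v-v_0\|$. So there are at most $\epsilon n/64$ of them. Proposition 2.2 now applies with $\varphi=O(\log(1/\epsilon))$, and the audit number in Theorem 5.3 is $\tilde O(\kappa)$. □

In the noiseless case this is $\tilde O(d+T)$ labels. Dividing the budget gives $\tilde O(dT)$, even with an optimal learner in each space.

# Appendix

## A. Proofs of Propositions 2.2 and 6.3

**Proposition 2.2.** Fix $f$ and a nearest $h_0\in H$. Consider the scales $r=2b,4b,\dots$ up to the first one that is at least $n$. There are at most $\ell$ of them. For each scale $r\ge\mathrm{dist}(f,H)$, let $R_r$ be the union of $D(h_0,f)$ and the set promised for radius $2r$. Then $|R_r|\le3\varphi r$.

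Put weight $4/k$ on each vertex of $R_{2b}$, if that set is defined. Add weight $8/r$ on each vertex of every other $R_r$. The total is at most $24\varphi(b/k+\ell)$.

Let $A$ be a threat with witness $h$, and let $r$ be the least scale with $|D(h,f)|\le r$. Then $|D(h,h_0)|\le2r$, so $|A\setminus R_r|\le k/4$. If $r=2b$, then $|A|>k/2$ gives $|A\cap R_r|>k/4$. Otherwise $|A|\ge r/2-b\ge r/4$, which gives $|A\cap R_r|\ge r/8$. In both cases $A$ has weight at least $1$. □

**Proposition 6.3.** (1) Let $f'$ be a labeling of $V$. Let $f$ be its restriction to the coordinates of $H$, and $Z$ the set where $f'$ differs from the padding. Then $\mathrm{dist}(f',H')=\mathrm{dist}(f,H)+|Z|$.

Consider a threat $A$ to $f'$. If $|A\cap Z|\le k/4$, then $A\setminus Z$ is a threat to $f$ for $(H;b,k/2)$. Otherwise $|A\cap Z|\ge z:=\max\{k/4,|Z|-b\}$. It suffices to take an audit of $f$ and add weight $1/z$ to each vertex of $Z$. The added weight is at most $1+4b/k$.

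(2) If $b\le2k+2$, then $\kappa=O(1)$. Otherwise choose $f$ with $\mathrm{dist}(f,H)=\lfloor b\rfloor$. It exists because flipping one label changes the distance by at most one. For a nearest $h$, every subset of $D(h,f)$ of size $\lfloor k/2\rfloor+1$ is a threat. Averaging over these subsets shows that any audit has weight at least $\lfloor b\rfloor/(\lfloor k/2\rfloor+1)=\Omega(\kappa)$. □

## B. Proof of Lemma 3.2

For each pair of distinct labelings $g,g'$, draw $m:=\lfloor L/K^2\rfloor$ vertices of $D(g,g')$. Put $\beta:=\sqrt{2\ln(2K^2/\delta)/m}$. By Hoeffding's inequality, with probability $1-\delta$ every difference $\mathrm{err}(g)-\mathrm{err}(g')$ is estimated within $\beta|D(g,g')|$.

Return any $g$ whose estimated difference against every $g'$ is at most $\beta|D(g,g')|$. The best labeling $g^*$ qualifies, and any qualifying $g$ has

$$\mathrm{err}(g)-\mathrm{err}(g^*)\le2\beta\big(\mathrm{err}(g)+\mathrm{err}(g^*)\big).$$

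The stated budget makes $\beta\le k/(16(b+k))$. Hence $\mathrm{err}(g)\le(1+8\beta)\,\mathrm{err}(g^*)\le b+k$. □

## C. Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Greedy covering on a single sample can overfit, because it selects many sets. We repeat it with fresh samples and slowly rising thresholds. Set

$$\gamma:=\frac1{20\ell},\qquad x:=\ln\frac{8\ell|\mathcal F|}{\delta},\qquad \rho:=\frac{2x}{\gamma^2a},\qquad a_s:=\frac a4\Big(1+\frac s\ell\Big).$$

Start with $U=\emptyset$. In round $s=1,\dots,\ell$, sample $W$ at rate $\rho$, obtaining an estimate $\hat\mu_s$ of $\mu$. While some $F\in\mathcal F$ has $\hat\mu_s(F\setminus U)>a_s$, add it to $U$. The label cost is as claimed. Let $c_s$ be the number of sets added in round $s$, and $U_s$ the union after that round, with $U_0=\emptyset$.

Condition on $U_{s-1}$. Consider the sets

$$X=\bigcup\mathcal B\setminus\Big(U_{s-1}\cup\bigcup\mathcal A\Big),\qquad \mathcal A,\mathcal B\subseteq\mathcal F,\quad |\mathcal A|+|\mathcal B|=j\ge1.$$

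There are at most $(2|\mathcal F|)^j$ of them for each $j$. Apply Lemma 3.1 with exponent $jx$ and take a union bound over $j$ and $s$. With probability $1-\delta$, all these sets satisfy

$$|\hat\mu_s(X)-\mu(X)|\le\gamma\mu(X)+\gamma aj. \tag{9}$$

We claim that $c_{s+1}\le c_s/2$. Suppose that $c_{s+1}\ge1$, and let $X:=U_{s+1}\setminus U_s$. The selection rule gives $\hat\mu_{s+1}(X)\ge a_{s+1}c_{s+1}$. The stopping rule of round $s$ gives $\hat\mu_s(X)\le a_sc_{s+1}$. Applying (9) in both rounds,

$$(1+\gamma)\mu(X)\ge(a_{s+1}-\gamma a)c_{s+1},\qquad (1-\gamma)\mu(X)\le a_sc_{s+1}+\gamma a(c_s+c_{s+1}).$$

Since $\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$ and $a_{s+1}\le a/2$, these imply

$$(a_{s+1}-a_s-3\gamma a)\,c_{s+1}\le\gamma a\,c_s.$$

The claim follows because $a_{s+1}-a_s=5\gamma a$.

Each added set covers a new vertex, so $c_1\le n$ and hence $c_\ell=0$. In the last round, (9) with $j=1$ gives $(1-\gamma)\mu(F\setminus U)\le a/2+\gamma a$ for every $F$. Thus $\mu(F\setminus U)\le a$.

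Finally, (9) gives $\mu(U_s\setminus U_{s-1})\ge(a/4-\gamma a)c_s/(1+\gamma)\ge ac_s/5$. Summing over $s$ yields $\sum_sc_s\le5\mu(W)/a$. □

**Lemma 5.2.** Let $J:=\lceil\log_2(2r/a)\rceil$ and $a_j:=r/2^j$, so that $a/4<a_J\le a/2$. Put $W_0:=W$. For $j=1,\dots,J$, apply Lemma 5.1 to $\{F\cap W_{j-1}:F\in\mathcal F\}$ with accuracy $a_j$ and failure probability $\delta/(2J)$. Let $B_j$ be the resulting union, and $W_j:=W_{j-1}\setminus B_j$. For all $F\in\mathcal F$,

$$|B_j|\le5r\mu(W)/a_j,\qquad \mu(F\cap B_j)\le2a_j,\qquad \mu(F\cap W_J)\le a/2.$$

With $x:=\ln(4J|\mathcal F|/\delta)$, sample each $B_j$ afresh at rate $64J^2xa_j/a^2$. This takes $O(J+J^3x\,r\mu(W)/a^2)$ labels in total. By Lemma 3.1, with probability $1-\delta/2$, every $\mu(F\cap B_j)$ is estimated within

$$\frac a{4J}+\frac a{16J^2}\le\frac a{2J}.$$

The sum of these estimates over $j$ is within $a$ of $\mu(F)$. Adding the cost of the $J$ calls to Lemma 5.1 gives the stated bound. □
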